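\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nolistsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\zs}{z_{\mathrm{split}}}
\newcommand{\zm}{z_{\mathrm{merge}}}

\begin{document}

\title{Solving the $k$-means semidefinite program when it is not tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixon, Villar and Ward observed that the optimizer of the Peng--Wei relaxation of $k$-means appears to have rank $O(k)$ and repeated columns, even when the clusters overlap and the relaxation is not tight. We explain this by identifying the optimizer. When the trace is penalized instead of fixed, there is a window of penalties in which the optimizer is unique, has rank exactly $k$, and comes from a piecewise linear soft assignment of the points. This holds for every dataset with well-separated centroids, with no randomness and no condition on individual points. For subgaussian mixtures it holds under a much weaker separation. When the trace is fixed at $k$, the same formula describes every denoised point of such a mixture up to an exponentially small error, yet the exact rank can be of order $km$ in dimension $m$.
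\end{abstract}

\section{Introduction}

Suppose the points $x_1,\ldots,x_N\in\mathbb R^m$ form $k$ clusters that overlap a little. Write $P=[x_1\cdots x_N]$ and $D_{ij}=\|x_i-x_j\|^2$, and put
\[
\cC:=\{X\in\mathbb R^{N\times N}:X1=1,\ X\geq0,\ X\succeq0\},
\]
where $X\geq0$ is meant entrywise. A partition $A_1,\ldots,A_k$ of $[N]$, with sizes $n_a$ and indicator vectors $1_a$, is encoded by $X_0:=\sum_a1_a1_a^\top/n_a\in\cC$, and its $k$-means cost is $\frac12\Tr(DX_0)$. This leads to the relaxation of Peng and Wei~\cite{PW}:
\begin{equation}\label{eq.sdp}
\text{minimize}\quad\tfrac12\Tr(DX)\qquad\text{subject to}\quad X\in\cC,\quad\Tr X=k.
\end{equation}
For overlapping clusters, the optimizer typically does not encode a partition. What is it, then?

The guarantees we know of for this program and its variants show one of two things:
\begin{itemize}
\item[(a)] the relaxation is tight, so that the optimizer is $X_0$, or
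\item[(b)] the optimizer is near $X_0$, and can be rounded with few errors.
\end{itemize}
Results of type (a)~\cite{ABC,IMPV,LLL,CY21} need every point to lie on the correct side of every boundary between clusters. For Gaussian mixtures, this forces the separation to grow with $N$. Results of type (b) began with Mixon, Villar and Ward~\cite{MVW}. They now give exponentially small error rates~\cite{FC,GV}, and recently the sharp exponent~\cite{CY26}. These arguments proceed without knowing the optimizer; as noted in~\cite{CY26}, no explicit primal or dual solution has been available in this regime.

Experiments in~\cite{MVW} suggest that there is structure to be found. The optimizer tends to have rank $O(k)$, and the ``denoised data'' $PX$ has $k$ columns that recur with high frequency. The authors left this unexplained. General rank bounds for semidefinite programs~\cite{Bar,Pat} do not help, since there are on the order of $N^2$ constraints.

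The eigenvalues of any $X\in\cC$ lie in $[0,1]$. Hence a member of $\cC$ with rank $k$ and trace $k$ is a projection, and so encodes a partition. To see rank $k$ in any other situation, one has to let the trace move. We therefore start from the Lagrangian form of \eqref{eq.sdp}, which has been used before to select $k$~\cite{Roy,YSC}:
\begin{equation}\label{eq.pen}
\text{minimize}\quad f_z(X):=\tfrac12\Tr(DX)+z\Tr X\qquad\text{subject to}\quad X\in\cC.
\end{equation}
An optimizer of \eqref{eq.pen} also solves \eqref{eq.sdp} with $k$ replaced by its own trace.

A \textbf{soft assignment} is a nonnegative $N\times k$ matrix $W=(w_{ia})$ with unit row sums and nonzero columns $w_a$. It determines
\begin{equation}\label{eq.params}
\nu_a:=\sum_iw_{ia},\qquad c_a:=\frac{Pw_a}{\nu_a},\qquad q_a:=\frac{\|w_a\|^2}{\nu_a^2},\qquad X_W:=\sum_{a=1}^k\frac{w_aw_a^\top}{\nu_a}\in\cC.
\end{equation}
The $i$th column of $PX_W$ is $\sum_aw_{ia}c_a$. In the other direction, parameters determine an assignment:

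\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Soft assignment rule.} Given $z>0$ and parameters $(c_a,\nu_a,q_a)_{a\in[k]}$ with $\nu_a>0$, give the point $x$ the weights
\begin{equation}\label{eq.rule}
w_a(x):=\frac{\nu_a}{2z}\Big(\beta(x)+zq_a-\|x-c_a\|^2\Big)_+,
\end{equation}
where $\beta(x)$ is the number that makes these weights sum to $1$.}}
\end{center}

Equivalently, $w(x)$ minimizes $\sum_a\big(w_a(\|x-c_a\|^2-zq_a)+zw_a^2/\nu_a\big)$ over the probability simplex. It is therefore continuous in the parameters and piecewise linear in $x$, and the set where $w_a(x)=1$ is a polyhedron. We call $W$ \textbf{stationary} if $w_{ia}=w_a(x_i)$ for its own parameters \eqref{eq.params}. Rules of this shape appear in quadratically regularized fuzzy clustering~\cite{MU} and under the name sparsemax~\cite{MA}.

\textbf{Our contribution.}
We show that, for data with well-separated centroids, the optimizer of \eqref{eq.pen} is exactly $X_W$ for a stationary $W$. Thus the relaxation is tight for a soft version of $k$-means, and its solution is described by $k(m+2)$ parameters. This accounts for both observations of~\cite{MVW}. (Tightness to an estimator other than the ground truth is known in angular synchronization~\cite{BBS}.) We then return to \eqref{eq.sdp}, where the observations hold up to an exponentially small error, but the exact rank need not be $O(k)$.

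\textbf{Organization of this paper.}
Section~\ref{sec.summary} states the results. Section~\ref{sec.dual} gives a general construction of dual certificates, which we apply to arbitrary data in Section~\ref{sec.free} and to subgaussian mixtures in Section~\ref{sec.subg}. Sections~\ref{sec.denoise} and~\ref{sec.lower} treat the program with trace exactly $k$.

\section{Summary of results}\label{sec.summary}

Fix a partition into $k\geq2$ nonempty parts. Let $a(i)$ be the part containing $i$, let $\gamma_a$ be the centroid of part $a$, and put $\Delta_{ab}:=\|\gamma_a-\gamma_b\|$. The residuals $r_i:=x_i-\gamma_{a(i)}$ are the columns of a matrix $R$. We write $R_I$ for the submatrix with columns in $I$, and $R_a:=R_{A_a}$. For matrices, $\|\cdot\|$ is the operator norm. Two values of $z$ are natural:
\[
\zs:=\max_a\|R_a\|^2,\qquad\zm:=\min_{a\neq b}\frac{n_an_b}{n_a+n_b}\Delta_{ab}^2.
\]
If $z>\zm$, then merging two parts lowers $f_z(X_0)$. If $z<\zs$, then so does adding a small multiple of $vv^\top$, where $v$ is a top right singular vector of the appropriate $R_a$. The second effect is analogous to the splitting of clusters in deterministic annealing~\cite{Ros}.

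\subsection{A model-free rank theorem}

Let $\cE>0$ be any upper bound on the sum of the $k$ largest squared singular values of $R$. This sum is at most $\min\{k\|R\|^2,\|R\|_{\mathrm F}^2\}$. The following is our main result.

\begin{theorem}\label{thm.free}
There is a universal constant $C$ with the following property. For any points and any partition, if
\[
C\cE\leq z\leq\zm/C,
\]
then \eqref{eq.pen} has a unique optimizer. It has rank $k$, and it equals $X_W$ for a stationary $W$. Moreover,
\begin{itemize}
\item[(i)] $w_a$ differs from $1_a$ in at most $Cn_a\cE/\zm$ entries,
\item[(ii)] $\sum_an_a\|c_a-\gamma_a\|^2\leq C\cE^2/\zm$, and
\item[(iii)] $k-C\cE/\zm\leq\Tr X_W\leq k$.
\end{itemize}
\end{theorem}

See Section~\ref{sec.free} for the proof. By (i), most columns of $PX_W$ indexed by $A_a$ are exactly equal to $c_a$. Also, $X_W=UU^\top$ for a nonnegative $N\times k$ matrix $U$. So the nonnegative factorization analyzed in~\cite{ZCYZ} under tightness loses nothing when applied to \eqref{eq.pen}, even if the clusters overlap.

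The window for $z$ is nonempty under the center separation condition of Awasthi and Sheffet~\cite{AS}, with a large enough constant. In particular, it is nonempty with high probability for subgaussian mixtures with $N\gtrsim m$ and squared separation $\gtrsim k^2\sigma^2n_{\max}/n_{\min}$, which is the setting of~\cite{MVW}. Here are two other cases. Let $\mathrm{OPT}_k$ denote the optimal $k$-means cost.

\begin{corollary}\label{cor.elbow}
There is a universal $C$ such that if $C\cdot\mathrm{OPT}_k<z\leq\mathrm{OPT}_{k-1}/C$, then the optimizer of \eqref{eq.pen} is unique and has rank $k$.
\end{corollary}

\begin{proof}
An optimal partition has $\|R\|_{\mathrm F}^2=\mathrm{OPT}_k$. Merging two of its parts shows $\zm\geq\mathrm{OPT}_{k-1}-\mathrm{OPT}_k$.
\end{proof}

In words, a sharp enough elbow in the $k$-means cost (the condition of~\cite{ORSS}) appears as the rank of the optimizer. The next case concerns graphs.

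\begin{corollary}\label{cor.graph}
Let $\mathcal A_0$ have entries $p$ within parts and $q$ between parts, where $p>q\geq0$. Let $\mathcal A$ be symmetric with $\|\mathcal A-\mathcal A_0\|<s$. There is a universal $C$ such that if $Cks\leq\lambda\leq(p-q)n_{\min}/C$, then $\Tr(\mathcal AX)-\lambda\Tr X$ has a unique maximizer over $\cC$, and it has rank $k$.
\end{corollary}

\begin{proof}
Write $\mathcal A+sI=P^\top P$. The problem is then \eqref{eq.pen} with $z=\lambda+s$. Since $R=P(I-X_0)$, we have $\|R\|^2\leq2s$. Since $P^\top P\succeq\mathcal A_0$, testing against $1_a/n_a-1_b/n_b$ gives $\zm\geq(p-q)n_{\min}$.
\end{proof}

For a sparse stochastic block model, deleting the edges at high-degree vertices gives $s\lesssim\sqrt{Np}$ with high probability~\cite{LLV}. With balanced communities, Corollary~\ref{cor.graph} then applies once $N(p-q)\gtrsim k^2\sqrt{Np}$. This includes graphs of bounded average degree, where exact recovery is impossible.

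\subsection{Subgaussian mixtures}

Now let $x_i=\mu_{a(i)}+\xi_i$, where the $\xi_i$ are independent and $\mathbb Ee^{\langle v,\xi_i\rangle}\leq e^{\sigma^2\|v\|^2/2}$ for all $v$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest distances between the $\mu_a$. Put $n:=n_{\min}$ and $\kappa:=N/n$. In this model we can weaken the separation and cover nearly the whole range from $\zs$ to $\zm$.

\begin{theorem}\label{thm.subg}
For each $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $L\geq\log(2\kappa)$ and $n\geq m+CL$, and suppose that either
\begin{itemize}
\item[(a)] $L\geq\log m$ and $\Delta^2\geq C\sigma^2(L+\sqrt{mL})$, in which case put $z_0:=\zs$, or
\item[(b)] $\Delta^2\geq C\sigma^2L$, in which case put $z_0:=\|R\|^2$.
\end{itemize}
Then with probability at least $1-e^{-L}m/n$, the following holds for every $z$ with
\[
z_0+e^{-L}n\sigma^2\leq z\leq(1-\eta)\zm.
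\]
The optimizer of \eqref{eq.pen} is unique, has rank $k$, and equals $X_W$ for a stationary $W$. All but at most $e^{-L}n$ indices $i$ have $w_{i,a(i)}=1$, and $\|c_a-\gamma_a\|\leq e^{-L}\sigma$ for every $a$.
\end{theorem}

See Section~\ref{sec.subg} for the proof. The $k$ most frequent columns of $PX_W$ are then precisely $c_1,\ldots,c_k$, which justifies for \eqref{eq.pen} the rounding heuristic of~\cite{MVW}. For clusters of comparable size, one of the two windows is nonempty once
\[
\Delta^2\gtrsim\sigma^2\min\big\{k,\ \log k+\sqrt{m\log k}\big\}.
\]
For comparison, the error bounds of~\cite{FC,GV,CY26} need $\Delta^2\gtrsim k\sigma^2$. The second expression in the minimum is the scale at which pairwise distances become informative~\cite{DS}. Other algorithms can cluster below it~\cite{LL}.

\subsection{The program with trace exactly $k$}

The trace constraint in \eqref{eq.sdp} drives the multiplier $z$ to the lower end of the window. Let $w^*(x)$ denote the rule \eqref{eq.rule} with $z=\zs$, $c_a=\gamma_a$, $\nu_a=n_a$ and $q_a=1/n_a$.

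\begin{theorem}\label{thm.denoise}
Assume the hypotheses of Theorem~\ref{thm.subg}(a) with a large enough universal $C$, and let $\Delta_{\max}\leq e^L\sigma$. With probability at least $1-e^{-L}m/n$, the following holds. If $e^{-L}n\sigma^2\leq\zs\leq\zm/2$, then for every optimizer $X$ of \eqref{eq.sdp},
\begin{itemize}
\item[(i)] the eigenvalues of $X$ other than the $k$ largest sum to at most $e^{-L}$, and
\item[(ii)] for every $i$, the $i$th column of $PX$ is within $e^{-L}(\sigma+\|r_i\|)$ of $\sum_aw_a^*(x_i)\gamma_a$.
\end{itemize}
\end{theorem}

See Section~\ref{sec.denoise} for the proof. Part (ii) locates every denoised point, including those that land between clusters. Our last result shows that, at trace $k$, the exact rank is not $O(k)$.

\begin{theorem}\label{thm.lower}
There is a universal $C$ with the following property. Fix $k\geq3$, $m\geq1$ and $\Delta\geq C$. Draw $n$ points from each of $\mathcal N(\mu_1,I_m)$, $\mathcal N(\mu_2,I_m)$ and $\mathcal N(\mu_a,4I_m)$ for $3\leq a\leq k$. Suppose $\|\mu_1-\mu_2\|=\Delta$, and all other pairs of centers are at distance at least $n$. With probability tending to $1$ as $n\to\infty$, every optimizer of \eqref{eq.sdp} has rank at least $km/C$.
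\end{theorem}

See Section~\ref{sec.lower} for the proof. When $\Delta\gtrsim k$, Theorem~\ref{thm.free} applies to the same data, so a slightly smaller trace brings the rank down to $k$. We do not prove an upper bound on the exact rank at trace $k$, and we do not know whether it is always $O(km)$ for well-separated Gaussians.

\section{Dual certificates}\label{sec.dual}

In this section $W$ is stationary. Put $\beta_i:=\beta(x_i)$ and
\begin{equation}\label{eq.ell}
\ell_{ib}:=\|x_i-c_b\|^2-zq_b+\frac{2zw_{ib}}{\nu_b}-\beta_i,\qquad\Lambda_{ib}:=\frac{\nu_b\ell_{ib}}2,\qquad T_{ij}:=\frac{\beta_i+\beta_j-D_{ij}}2.
\end{equation}
By \eqref{eq.rule}, we have $\ell_{ib}\geq0$ and $\ell_{ib}w_{ib}=0$.

\begin{lemma}\label{lem.cert}
We have $(zI-T)W=\Lambda$. Suppose $B\geq0$ is symmetric, $BW=\Lambda$, and
\begin{itemize}
\item[(c1)] there are indices $i_1,\ldots,i_k$ with $w_{i_aa}=1$ and $B_{i_ai_b}>0$ for $a\neq b$, and
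\item[(c2)] $S:=zI-T-B$ is positive definite on some subspace of codimension $k$.
\end{itemize}
Then $S\succeq0$, and $X_W$ has rank $k$ and is the unique optimizer of \eqref{eq.pen}. Moreover,
\begin{equation}\label{eq.gap}
f_z(X)-f_z(X_W)=\Tr(SX)+\Tr(BX)\qquad\text{for all }X\in\cC.
\end{equation}
\end{lemma}

\begin{proof}
Put $s_b:=\nu_b^{-1}\sum_jw_{jb}\|x_j-c_b\|^2$, so that $(Dw_b)_i=\nu_b(\|x_i-c_b\|^2+s_b)$. Summing $w_{jb}\ell_{jb}=0$ over $j$ gives $\sum_jw_{jb}\beta_j=\nu_b(s_b+zq_b)$. Hence
\[
(Tw_b)_i=\tfrac{\nu_b}2\big(\beta_i+zq_b-\|x_i-c_b\|^2\big)=zw_{ib}-\Lambda_{ib}.
\]
This proves the first claim, and so $SW=0$. By (c1), $W$ has rank $k$. Its range is then complementary to the subspace in (c2), so $S\succeq0$ and $\ker S=\operatorname{range}W$.

For $X\in\cC$, we have $f_z(X)=\sum_i\beta_i+\Tr(SX)+\Tr(BX)$. Both traces are nonnegative. Both vanish at $X_W$, because $SW=0$ and $w_b^\top Bw_b=\sum_iw_{ib}\Lambda_{ib}=0$. This gives \eqref{eq.gap} and optimality. Any optimizer $X$ has $\Tr(SX)=0$, and so $X=WQW^\top$ for some $Q$. It also has $\Tr(BX)=0$, and so $Q_{ab}=X_{i_ai_b}=0$ for $a\neq b$. Finally, $X1=1$ forces $Q_{aa}=1/\nu_a$.
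\end{proof}

The difficulty is to find $B$. It must vanish on each pair of points that share a cluster, and it must keep $S$ positive on the complement of $\operatorname{range}W$. The next lemma repairs an approximate solution $M$ of $MW=\Lambda$ by passing the errors to points that lie well inside their clusters. Its last step uses rank-one blocks, as in the certificate of~\cite{IMPV}.

\begin{lemma}\label{lem.repair}
Let $M$ be symmetric, let $u\in\mathbb R^N$ have positive entries, and let $K\geq1$. Put $U_b:=\sum_jw_{jb}u_j$. Let $G_a\subseteq\{i:w_{ia}=1\}$ and $G:=\bigcup_aG_a$. Suppose that
\begin{itemize}
\item[(r1)] $|(MW-\Lambda)_{ib}|\leq u_iU_b$ for all $i,b$;
\item[(r2)] each pair $(i,b)$ satisfies at least one of
\begin{gather}
M_{ij}\leq Ku_iu_j\quad\text{for all $j$ with }w_{jb}>0,\label{eq.near}\\
\textstyle\sum_jw_{jb}\min\{M_{ij},Ku_iu_j\}\geq2u_iU_b,\label{eq.far}
\end{gather}
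and \eqref{eq.far} holds whenever $i\in G\setminus G_b$;
\item[(r3)] $\sum_{j\notin G}w_{jb}u_j\leq U_b/(8K)$ for all $b$.
\end{itemize}
Then there is a symmetric $B\geq0$ satisfying $BW=\Lambda$ and (c1), with $|B_{ij}-(M_{ij})_+|\leq16K^2u_iu_j$.
\end{lemma}

\begin{proof}
We build $B$ as a sum of three nonnegative symmetric matrices. First put $B^{(1)}_{ij}:=(M_{ij}-Ku_iu_j)_+$ and $\psi:=\Lambda-B^{(1)}W$. Then
\[
\psi_{ib}=(\Lambda-MW)_{ib}+\sum_jw_{jb}\min\{M_{ij},Ku_iu_j\}\leq2Ku_iU_b.
\]
If \eqref{eq.near} holds then $\psi_{ib}=\Lambda_{ib}$, and if \eqref{eq.far} holds then $\psi_{ib}\geq u_iU_b$. Thus $0\leq\psi\leq\Lambda$, and in particular $\psi_{ib}w_{ib}=0$.

Next, (r3) gives $U_b':=\sum_{j\in G_b}u_j\geq U_b/2$. For $i\notin G$ and $j\in G_b$, put
\[
B^{(2)}_{ij}=B^{(2)}_{ji}:=\psi_{ib}u_j/U'_b\leq4Ku_iu_j,
\]
and let the other entries be zero. Then $\psi':=\psi-B^{(2)}W$ vanishes in the rows outside $G$. For $j\in G_b$,
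\[
(B^{(2)}W)_{ja}=\frac{u_j}{U'_b}\sum_{i\notin G}\psi_{ib}w_{ia}.
\]
This is zero if $a=b$, and it is at most $u_jU_a/2$ by (r3). Hence $\psi'_{jb}=0$, and $u_jU_a/2\leq\psi'_{ja}\leq2Ku_jU_a$ for $a\neq b$.

Finally, $\omega:=W^\top\psi'=W^\top(zI-T-B^{(1)}-B^{(2)})W$ is symmetric. For $a\neq b$, we have $\omega_{ab}=\sum_{i\in G_a}\psi'_{ib}\geq U_aU_b/4$. For $i\in G_a$ and $j\in G_b$ with $a\neq b$, put
\[
B^{(3)}_{ij}:=\psi'_{ib}\psi'_{ja}/\omega_{ab}\in(0,16K^2u_iu_j],
\]
and let the other entries be zero. The symmetry of $\omega$ makes $B^{(3)}$ symmetric and gives $B^{(3)}W=\psi'$. Since $B^{(2)}$ and $B^{(3)}$ have disjoint supports, $B:=B^{(1)}+B^{(2)}+B^{(3)}$ has the required properties.
\end{proof}

We record two standard facts for later. If $1<k<N$, then \eqref{eq.sdp} has a strictly feasible point of the form $sI+(1-s)11^\top/N$. So for each optimizer $X$ there are $z$, $\beta$ and a symmetric $B\geq0$ such that, with $T$ formed from $\beta$ as in \eqref{eq.ell},
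\begin{equation}\label{eq.kkt}
S:=zI-T-B\succeq0,\qquad SX=0,\qquad B_{ij}X_{ij}=0\quad\text{for all }i,j.
\end{equation}
In particular, $X$ minimizes $f_z$ over $\cC$. Also, if $X$ and $X'$ minimize $f_z$ and $f_{z'}$ with $z<z'$, then adding the two optimality inequalities gives $\Tr X\geq\Tr X'$.

\section{Proof of Theorem~\ref{thm.free}}\label{sec.free}

Put $\epsilon:=1/C$, so that $\cE\leq\epsilon z\leq\epsilon^2\zm$. Implicit constants in this section are universal, and $\epsilon$ is small in terms of them. We often use that $n_a\Delta_{ab}^2\geq\zm$ for $a\neq b$.

\textbf{Step 1: A stationary assignment.}
Consider the compact convex set of parameters
\[
\Theta:=\Big\{(c,\nu,q):\ \sum_an_a\|c_a-\gamma_a\|^2\leq\cE,\quad\frac{n_a}2\leq\nu_a\leq2n_a,\quad0\leq q_a\leq\frac2{n_a}\Big\}.
\]
Pick a point of $\Theta$, and let $W$ be given by \eqref{eq.rule}. The distances $d_{ab}:=\|c_a-c_b\|$ satisfy $d_{ab}\asymp\Delta_{ab}$, and $z/n_a\lesssim\epsilon d_{ab}^2$ for $a\neq b$. Let $\Pi$ be the orthogonal projection onto the span of the differences $c_a-c_b$, and put $y_{ib}:=\Pi(x_i-c_b)$. Since $\Pi$ has rank less than $k$ and the residuals sum to zero on each part, $\sum_i\|y_{i,a(i)}\|^2\leq2\cE$. Choose positive numbers $\rho_i\geq\|y_{i,a(i)}\|$ with $\sum_i\rho_i^2\leq3\cE$.

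Let $i\in A_a$ and $b\neq a$. Since $w_{ia}\leq1$, we have $\beta_i\leq\|x_i-c_a\|^2+2z/\nu_a$, and so
\begin{equation}\label{eq.margin}
\|x_i-c_b\|^2-zq_b-\beta_i\geq(1-O(\epsilon))d_{ab}^2-2\rho_id_{ab}.
\end{equation}
The left side is negative when $w_{ib}>0$. Consequently, for all $i$ and $b$,
\begin{align}
w_{ib}>0\quad&\Longrightarrow\quad d_{a(i)b}\leq3\rho_i,\label{eq.reach}\\
w_{ib}\neq(1_b)_i\quad&\Longrightarrow\quad n_b\rho_i^2\gtrsim\zm.\label{eq.costly}
\end{align}
For \eqref{eq.costly} with $b=a(i)$, apply \eqref{eq.reach} to another cluster on which $i$ has positive weight.

Put $\theta:=\cE/\zm\leq\epsilon^2$. By \eqref{eq.costly}, $w_b$ differs from $1_b$ in $O(\theta n_b)$ entries. So the parameters $(c',\nu',q')$ of $W$ satisfy $n_b/2\leq\nu_b'\leq2n_b$ and $q'_b\leq1/\nu_b'\leq2/n_b$. For the centers, write
\begin{equation}\label{eq.update}
\nu_b'(c_b'-\gamma_b)=R(w_b-1_b)+\sum_{i\notin A_b}w_{ib}(\gamma_{a(i)}-\gamma_b).
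\end{equation}
Let $Q$ have columns $(w_b-1_b)/\sqrt{n_b}$. The matrix with columns $w_b-1_b$ has absolute row sums at most $2$ and absolute column sums $O(\theta n_b)$, so Cauchy--Schwarz gives $\|Q\|^2\lesssim\theta$. As $Q$ has rank at most $k$, we get $\|RQ\|_{\mathrm F}^2\lesssim\theta\cE$. By Cauchy--Schwarz and \eqref{eq.reach}, the last sum in \eqref{eq.update} has squared norm $\lesssim\theta n_b\sum_iw_{ib}\rho_i^2$. Altogether, $\sum_bn_b\|c_b'-\gamma_b\|^2\lesssim\theta\cE$.

We have thus found a continuous map of $\Theta$ into itself, and Brouwer's theorem gives a fixed point. From now on, $W$ is the corresponding stationary assignment. It satisfies (i) and (ii). It also satisfies (iii), since \eqref{eq.costly} gives
\[
0\leq k-\Tr X_W=\sum_{j,b}\frac{w_{jb}(1-w_{jb})}{\nu_b}\lesssim\sum_{j,b}\frac{w_{jb}\rho_j^2}{\zm}\lesssim\theta.
\]

\textbf{Step 2: An approximate certificate.}
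Define
\[
\bar\rho_b^{\,2}:=\frac1{\nu_b}\sum_jw_{jb}\rho_j^2,\qquad u_i:=\rho_i+\bar\rho_{a(i)}.
\]
Then $\|u\|^2\lesssim\cE$, and $\bar\rho_b\lesssim\epsilon d_{ab}$ for all $a\neq b$. Together with \eqref{eq.reach}, this shows $\bar\rho_b\leq u_j\leq2\rho_j+\bar\rho_b$ whenever $w_{jb}>0$. Therefore
\begin{equation}\label{eq.U}
\nu_b\bar\rho_b\leq U_b\leq3\nu_b\bar\rho_b,\qquad\sum_jw_{jb}u_j^2\leq9\nu_b\bar\rho_b^{\,2}.
\end{equation}
The vector $(I-\Pi)(x_i-c_b)$ does not depend on $b$. Let $H$ be the Gram matrix of these $N$ vectors, so that $HW=0$ and $\|H\|\leq4\cE$. Put
\[
M:=zX_W+H-T.
\]

We first check (r1). Write $\delta_{ab}$ for the Kronecker delta. Each term of $\sum_jw_{ja}|w_{jb}-\delta_{ab}|$ is at most $\sqrt{w_{ja}w_{jb}}$, and it vanishes unless $w_{ja},w_{jb}\in(0,1)$. In that case, \eqref{eq.costly} gives $z\lesssim\epsilon\sqrt{n_an_b}\,\rho_j^2$. By Cauchy--Schwarz,
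\begin{equation}\label{eq.overlap}
z\Big|\frac{\langle w_a,w_b\rangle}{\nu_a}-\delta_{ab}\Big|\lesssim\epsilon\bar\rho_a\bar\rho_b\nu_b.
\end{equation}
Now $MW-\Lambda=z(X_WW-W)$. Averaging \eqref{eq.overlap} over $a$ with weights $w_{ia}$ bounds its $(i,b)$ entry by $O(\epsilon)u_iU_b$ in absolute value, which gives (r1).

Call $(i,b)$ \textbf{close} if $d_{a(i)b}\leq1000\rho_i$. This includes the case $b=a(i)$.

\begin{lemma}\label{lem.entries}
There is a universal $C_0$ such that the following hold whenever $w_{jb}>0$.
\begin{itemize}
\item[(i)] If $(i,b)$ is close, then $|M_{ij}-\ell_{ib}/2|\leq C_0u_iu_j$.
\item[(ii)] If $(i,b)$ is not close and $\rho_j\leq d_{a(i)b}/100$, then $M_{ij}\geq d_{a(i)b}^2/4$.
\item[(iii)] In every case, $M_{ij}\geq-C_0u_iu_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Use \eqref{eq.ell} to express $\beta_i$ and $\beta_j$ through $\ell_{ib}$ and $\ell_{jb}=0$. This gives
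\begin{equation}\label{eq.M}
M_{ij}=\frac{\ell_{ib}}2-\langle y_{ib},y_{jb}\rangle-z\Big(\frac1{\nu_b}-q_b\Big)+z\bigg[\frac{(1-w_{ib})(1-w_{jb})}{\nu_b}+\sum_{t\neq b}\frac{w_{it}w_{jt}}{\nu_t}\bigg].
\end{equation}
By \eqref{eq.reach}, $\|y_{jb}\|\leq4\rho_j$. Write $d:=d_{a(i)b}$, so that $\|y_{ib}\|\leq\rho_i+d$.

For (i), closeness gives $\|y_{ib}\|\lesssim u_i$ and $\bar\rho_b\lesssim u_i$. The third term of \eqref{eq.M} is $O(\epsilon\bar\rho_b^{\,2})$, by \eqref{eq.overlap} with $a=b$. So the second and third terms are $O(u_iu_j)$. The bracket vanishes unless $w_{ib}<1$ and $w_{jb}<1$, so assume both. Let $t$ be $b$, or any index with $w_{it}w_{jt}>0$. Then $w_{jt}\in(0,1)$, and so $n_t\rho_j^2\gtrsim\zm$. We also have $n_t\rho_i^2\gtrsim\zm$. This follows from closeness if $b\neq a(i)$ and $t\in\{a(i),b\}$, and from \eqref{eq.costly} otherwise. Hence $z/\nu_t\lesssim\rho_i\rho_j$, and the last term is $O(u_iu_j)$ as well.

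For (ii), \eqref{eq.margin} gives $\ell_{ib}\geq0.98d^2$. The inner product in \eqref{eq.M} is at most $0.05d^2$, we have $z/\nu_b\lesssim\epsilon d^2$, and the bracket is nonnegative.

For (iii), the remaining case is $1000\rho_i<d<100\rho_j$. Pick $t$ with $w_{it}>0$. By \eqref{eq.reach},
\[
d_{a(j)t}\leq d_{a(j)b}+d+d_{a(i)t}\leq3\rho_j+d+3\rho_i\leq104\rho_j.
\]
So $(j,t)$ is close, and (i) applies with $i$ and $j$ exchanged.
\end{proof}

\textbf{Step 3: Repair.}
Take $K:=6C_0+12$. Let $G_a$ consist of those $i\in A_a$ for which no pair $(i,b)$ with $b\neq a$ is close. By \eqref{eq.reach}, these have $w_{ia}=1$.

To check (r2), first let $(i,b)$ be close. If $\ell_{ib}/2\leq(K-C_0)u_i\bar\rho_b$, then Lemma~\ref{lem.entries}(i) gives \eqref{eq.near}. Otherwise, for each $j$ with $w_{jb}>0$,
\[
\min\{M_{ij},Ku_iu_j\}\geq(K-C_0)u_i\bar\rho_b-C_0u_iu_j,
\]
and \eqref{eq.U} gives \eqref{eq.far}. Now suppose $(i,b)$ is not close, and put $d:=d_{a(i)b}$. Then $u_i\leq d$ and $K\bar\rho_b\leq d/4$. By Markov's inequality, the $j$ with $\rho_j\leq d/100$ carry at least half the mass of $w_b$. For these, Lemma~\ref{lem.entries}(ii) gives $\min\{M_{ij},Ku_iu_j\}\geq Ku_i\bar\rho_b$. Using Lemma~\ref{lem.entries}(iii) for the others, the left side of \eqref{eq.far} is at least $(K/6-C_0)u_iU_b=2u_iU_b$.

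To check (r3), note that if $j\notin G$ and $w_{jb}>0$, then $u_j\gtrsim\min_{a\neq b}d_{ab}\gtrsim\bar\rho_b/\epsilon$. By \eqref{eq.U}, we get $\sum_{j\notin G}w_{jb}u_j\lesssim\epsilon U_b$.

Let $B$ come from Lemma~\ref{lem.repair}. By Lemma~\ref{lem.entries}(iii), $|B_{ij}-M_{ij}|\lesssim u_iu_j$, and so $\|B-M\|\lesssim\|u\|^2\lesssim\cE$. On the orthogonal complement of $\operatorname{range}W$, the matrix
\[
S=z(I-X_W)-H-(B-M)
\]
is therefore at least $z-O(\cE)>0$. Lemma~\ref{lem.cert} completes the proof.\qed

\section{Proof of Theorem~\ref{thm.subg}}\label{sec.subg}

Rescale so that $\sigma=1$. Implicit constants may now depend on $\eta$. We write $x\lessapprox y$ for $x\leq e^{O(L)}y$, which absorbs constants and powers of $\kappa\geq k$. Put $\delta:=e^{-C_1L}$. We take $C_1$ large in terms of the implicit constants, and then $C$ large in terms of $C_1$.

Put $\tau:=\eta/100$. For $i\in A_a$ and $j\in A_b$ with $a\neq b$, define
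\[
p_{ib}:=\langle r_i,\gamma_b-\gamma_a\rangle,\qquad g_{ij}:=\langle r_i,r_j\rangle.
\]
Let $\hat p_{ib}$ equal $|p_{ib}|$ if this exceeds $\tau\Delta_{ab}^2$, and zero otherwise. Define $\hat g_{ij}$ in the same way in case (a), and set $\hat g:=0$ in case (b). Both quantities are zero when $a=b$.

\begin{lemma}\label{lem.typical}
With probability at least $1-e^{-L}m/n$,
\begin{itemize}
\item[(t1)] $\|R_a\|^2\lesssim n_a$ and $\|\gamma_a-\mu_a\|\lesssim1$ for all $a$, and $\|R_I\|^2\lesssim n$ whenever $|I|\leq\lceil n/\kappa\rceil$;
\item[(t2)] $\sum_{i,b}\hat p_{ib}^2\leq\delta^2n$ and $\sum_{i,j}\hat g_{ij}^2\leq\delta^2n^2$.
\end{itemize}
\end{lemma}

See the end of this section for the proof. We work on this event.

\textbf{Step 1: A stationary assignment.}
Let $\Theta$ be the set of parameters with
\[
\sum_a\|c_a-\gamma_a\|^2\leq\delta^2,\qquad|\nu_a/n_a-1|\leq\delta,\qquad|n_aq_a-1|\leq\delta.
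\]
Pick a point of $\Theta$, let $W$ be given by \eqref{eq.rule}, and put $h_i:=\max_b\hat p_{ib}+\max_b|\langle r_i,c_b-\gamma_b\rangle|$. For every $I\subseteq[N]$,
\begin{equation}\label{eq.h}
\sum_{i\in I}h_i^2\leq2\delta^2\big(n+\|R_I\|^2\big).
\end{equation}
For $i\in A_a$, put $\beta_i^0:=\|x_i-c_a\|^2-zq_a+2z/\nu_a$. Then $\beta_i\leq\beta_i^0$, with equality if $w_{ia}=1$. By assumption, $z/n_a+z/n_b\leq(1-\eta)\Delta_{ab}^2$ for $b\neq a$. So if $b\neq a$ and $w_{ib}>0$, expanding the squares gives
\begin{equation}\label{eq.margin2}
0\leq\beta_i^0-\beta_i<\beta_i^0+zq_b-\|x_i-c_b\|^2\leq4h_i-\tfrac\eta2\Delta_{ab}^2.
\end{equation}

Let $J:=\{i:w_{i,a(i)}<1\}$. Each $i\in J$ has $h_i\gtrsim\Delta^2$. If $J$ had a subset of size $\lceil n/\kappa\rceil$, then \eqref{eq.h} and (t1) would give $n/\kappa\lesssim\delta^2n$, which is false. So they apply to $J$ itself, and yield
\[
\|R_J\|^2\lesssim n,\qquad\sum_{i\in J}h_i^2\lesssim\delta^2n,\qquad|J|\lesssim\delta^2n/\Delta^4.
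\]
Hence the new values of $\nu_a/n_a$ and $n_aq_a$ are $1+O(\delta^2)$. By \eqref{eq.update} and \eqref{eq.margin2}, the new centers satisfy
\[
\Big(\sum_b\|c'_b-\gamma_b\|^2\Big)^{1/2}\lesssim\frac1n\Big(\|R_J\|\sqrt{|J|}+\sum_{i\in J}\sqrt{h_i}\Big)\lesssim\frac\delta{\Delta^2}+\delta^2.
\]
The left side is thus at most $\delta$, and Brouwer's theorem gives a stationary $W$. It obeys the bounds in the theorem. It remains to certify it.

\textbf{Step 2: An approximate certificate.}
Let $H$ be the block diagonal matrix with blocks $R_a^\top R_a$ in case (a), and let $H:=R^\top R$ in case (b). Then $S_0:=z(I-X_0)-H$ annihilates each $1_a$, and $(z-z_0)(I-X_0)\preceq S_0\preceq zI$. Put $M^0:=zI-T-S_0$ and $\zeta:=1+z/n$.

By \eqref{eq.margin2}, $\beta_i=\|r_i\|^2+z/n_{a(i)}+O(h_i+\delta\zeta)$. Take $i\in A_a$ and $j\in A_b$. Up to an error $O(h_i+h_j+\delta\zeta)$, the entry $M^0_{ij}$ is zero if $a=b$, and otherwise equals
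\[
\tfrac12\big(\Delta_{ab}^2-z/n_a-z/n_b\big)-p_{ib}-p_{ja}-g_{ij},
\]
where the last term is absent in case (b). Let $M_{ij}$ be the point of $[\eta\Delta_{ab}^2/4,\Delta_{ab}^2]$ nearest to $M^0_{ij}$. Then $|M_{ij}-M^0_{ij}|\lesssim h_i+h_j+\delta\zeta+\hat g_{ij}$, and so $\|M-M^0\|_{\mathrm F}\lessapprox\delta\zeta n$. With $W_0:=[1_1\cdots1_k]$, we have $MW-\Lambda=(M-M^0)W-S_0(W-W_0)$. Thus $\|MW-\Lambda\|_{\mathrm F}\lessapprox\delta\zeta n^{3/2}$.

\textbf{Step 3: Repair.}
Put $K:=64/\eta$ and
\[
s_0:=\sqrt\delta\,\zeta,\qquad s_i:=\frac2n\max_b|(MW-\Lambda)_{ib}|+\max_{b:\,w_{ib}>0}\Delta_{a(i)b}^2,\qquad u_i:=\frac{s_0+s_i}{\sqrt{s_0}}.
\]
By Step 2, \eqref{eq.h} and \eqref{eq.margin2}, we have $\sum_{i\geq1}s_i^2\lessapprox\delta^2\zeta^2n$. It follows that
\[
\sum_{i\geq1}s_i\lessapprox\sqrt\delta\,s_0n,\qquad\|u\|^2\lessapprox\sqrt\delta\,\zeta n,\qquad\nu_b(s_0+s_i)\leq u_iU_b\leq2\nu_b(s_0+s_i).
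\]
The last estimate gives (r1). Note also that $u_iu_j\geq s_0+s_i+s_j$.

For (r2), let $i\in A_a$. If $2\Delta_{ab}^2\leq K(s_0+s_i)$, then every $j$ with $w_{jb}>0$ satisfies
\[
M_{ij}\leq\Delta_{a,a(j)}^2\leq2\Delta_{ab}^2+2s_j\leq Ku_iu_j,
\]
which is \eqref{eq.near}. Otherwise $\min\{M_{ij},Ku_iu_j\}\geq8(s_0+s_i)$ for all $j\in A_b$. These $j$ carry at least half the mass of $w_b$, and $M\geq0$, so \eqref{eq.far} holds.

Put $d:=\min_{a\neq b}\Delta_{ab}$ and $G_a:=\{i\in A_a:s_i\leq d^2/K\}$. Since $\zeta\leq1+\kappa d^2$, we have $s_0<d^2/K$. So each $i\in G_a$ has $w_{ia}=1$ and satisfies \eqref{eq.far} for all $b\neq a$. Each $j\notin G$ has $u_j\leq2s_j/\sqrt{s_0}$, and summing gives (r3).

Lemma~\ref{lem.repair} now gives $B$ with $\|B-M^0\|\lessapprox\sqrt\delta\,(n+z)$, and $S=S_0-(B-M^0)$. Since $z_0\lesssim N$ and $z-z_0\geq e^{-L}n$, we have $n+z\lessapprox z-z_0$. So $S$ is positive definite on $\ker X_0$, and Lemma~\ref{lem.cert} proves the theorem. We also record that
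\begin{equation}\label{eq.S}
S\succeq(z-z_0)(I-X_0)-e^{-L}(n+z)I.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem.typical}]
Put $\Xi:=[\xi_1\cdots\xi_N]$ and $\bar\xi_a:=\gamma_a-\mu_a$. For fixed $I$, the usual net argument gives $\|\Xi_I\|^2\lesssim|I|+m+s$ with probability at least $1-e^{-s}$. There are at most $(e\kappa^2)^{\lceil n/\kappa\rceil}=e^{O(n)}$ sets of size $\lceil n/\kappa\rceil$. Take $s$ to be a large multiple of $n$, and apply a union bound over these sets and the $A_a$. Since $\|\bar\xi_a\|^2\leq\|\Xi_{A_a}\|^2/n_a$ and $r_i=\xi_i-\bar\xi_{a(i)}$, we get (t1) with probability at least $1-e^{-3n}$. On this event, $\Delta_{ab}\geq\|\mu_a-\mu_b\|/2$.

For independent $1$-subgaussian vectors $\xi,\xi'$ and $|s|<1$,
\[
\mathbb Ee^{s\langle\xi,\xi'\rangle}\leq\mathbb Ee^{s^2\|\xi\|^2/2}\leq(1-s^2)^{-m/2}.
\]
So $\|\xi\|^2$ has subexponential norm $O(m)$, and $\mathbb P(|\langle\xi,\xi'\rangle|>s)\leq2e^{-\Omega(\min\{s^2/m,s\})}$ for all $s>0$. As $m\leq n$, every $\langle\xi_i,\bar\xi_b\rangle$ and $\langle\bar\xi_a,\bar\xi_b\rangle$ has subexponential norm $O(\sqrt{m/n})$. (When $i\in A_b$, first split off $\|\xi_i\|^2/n_b$.) Also, $\langle\bar\xi_a,\mu_b-\mu_a\rangle$ is subgaussian with parameter $\|\mu_a-\mu_b\|/\sqrt n$.

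Now $p_{ib}$ and $g_{ij}$ each consist of a leading term, $\langle\xi_i,\mu_b-\mu_a\rangle$ or $\langle\xi_i,\xi_j\rangle$, plus at most five terms of the kinds just listed. For any such term $y$, put $[y]:=y^2\mathbf 1\{|y|>\tau\|\mu_a-\mu_b\|^2/24\}$. On the event (t1), each of $\hat p_{ib}^2$ and $\hat g_{ij}^2$ is at most $36$ times the sum of $[y]$ over its terms.

By Cauchy--Schwarz and the tail bounds, a non-leading term has $\mathbb E[y]\lesssim(m/n)e^{-\Omega(\Delta^2)}$. For the two leading terms, the second moment of $[y]$ is respectively $O(e^{-\Omega(\Delta^2)})$ and $O(m^2e^{-\Omega(\min\{\Delta^4/m,\Delta^2\})})$, the latter being needed only in case (a). For $C$ large, these three quantities are at most $\delta^{10}m/n$, $\delta^{10}$ and $\delta^{10}$. Apply Markov's inequality to the sums of non-leading terms. Leading terms with no index in common are independent. So their two sums have means at most $\kappa^2\delta^5n$ and $\kappa^2\delta^5n^2$, and variances $O(\kappa^3\delta^{10}n)$ and $O(\kappa^3\delta^{10}n^3)$. Chebyshev's inequality then gives (t2), with total failure probability at most $\delta m/n$.
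\end{proof}

\section{Denoising}\label{sec.denoise}

In this section we prove Theorem~\ref{thm.denoise}. Take $\sigma=1$ and $\mu_1=0$, and keep the notation $\lessapprox$. Put $\delta:=e^{-C_2L}$ for a large constant $C_2$. We use Theorem~\ref{thm.subg}(a) and \eqref{eq.S} with $\eta=1/4$ and with $C_2L$ in place of $L$. Since $m,\Delta_{\max}\leq e^L$, Chebyshev's inequality also gives
\begin{equation}\label{eq.fourth}
\sum_i(1+\|x_i\|)^4\lessapprox n
\end{equation}
with probability at least $1-e^{-L}/(2n)$. On these events, $\|P\|^2\lessapprox n$ and $n\lessapprox\zs\lessapprox n$. Note that $f_z(X)=\|P\|_{\mathrm F}^2-\Tr(P^\top PX)+z\Tr X$ on $\cC$. Fix an optimizer $X$ of \eqref{eq.sdp}, and put $t:=\Tr((I-X_0)X)$.

\begin{lemma}\label{lem.mult}
We have $t\lessapprox\sqrt\delta$, and \eqref{eq.kkt} holds for some $z$ with $|z-\zs|\lessapprox\delta^{1/6}n$.
\end{lemma}

\begin{proof}
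Let $X_W$ be the optimizer of \eqref{eq.pen} at $z_2:=\frac32\zs$. At most $\delta n$ rows of $W$ differ from those of $W_0$, so $X_W-X_0$ has nuclear norm $\lessapprox\sqrt\delta$. Since $X$ and $X_0$ both have trace $k$,
\begin{equation}\label{eq.sandwich}
f_{z_2}(X_W)\leq f_{z_2}(X)\leq f_{z_2}(X_0)\leq f_{z_2}(X_W)+e^{O(L)}\sqrt\delta\,n.
\end{equation}
Combining this with \eqref{eq.gap} and \eqref{eq.S} gives $t\lessapprox\sqrt\delta$.

Let $z$ be a multiplier as in \eqref{eq.kkt}, and put $z_1:=\zs+\delta n$. The optimizer at $z_1$ has rank $k$, and hence trace at most $k$. If $z>z_1$, monotonicity forces this trace to equal $k$. Then $X$ also minimizes $f_{z_1}$, and the certificate at $z_1$ gives \eqref{eq.kkt}. So we may assume $z\leq z_1$.

For a lower bound, choose $a$ with $\|R_a\|^2=\zs$, and let $v$ be a unit top right singular vector of $R_a$, extended by zeros. Then $v\perp1$ and $|v_i|\leq\|r_i\|/\sqrt{\zs}$, so $\sum_iv_i^4\lessapprox1/n$. Set to zero the entries with $|v_i|>\delta^{-1/6}/\sqrt n$, and subtract the mean over $A_a$ from the entries in $A_a$. The result $v'$ satisfies $\|v'\|\leq1$, $\|v'-v\|\lessapprox\delta^{1/6}$ and $\|v'\|_\infty\leq2\delta^{-1/6}/\sqrt n$. With $s:=\delta^{1/3}/(4\kappa)$, we therefore have $X_0+sv'v'^\top\in\cC$. Since $X$ minimizes $f_z$, \eqref{eq.sandwich} gives
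\[
s\big(\|Rv'\|^2-z\|v'\|^2\big)\leq f_z(X_0)-f_z(X)=f_{z_2}(X_0)-f_{z_2}(X)\lessapprox\sqrt\delta\,n.
\]
As $\|Rv'\|^2\geq(1-2\|v'-v\|)\zs$, we conclude that $\zs-z\lessapprox\delta^{1/6}n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.denoise}]
The $k$ largest eigenvalues of $X$ sum to at least $\Tr(X_0X)=k-t$, which proves (i).

For (ii), we show that the soft assignment with columns $\tilde w_b:=X1_b$ nearly obeys the rule $w^*$ in every row. Its column sums are the $n_b$. Put $\tilde c_b:=P\tilde w_b/n_b$. Since $\|X-X_0\|_{\mathrm F}^2\leq2t$,
\begin{equation}\label{eq.tilde}
\|\tilde w_b-1_b\|\lessapprox\sqrt{tn},\qquad\|\tilde c_b-\gamma_b\|\lessapprox\sqrt t.
\end{equation}
In \eqref{eq.kkt}, write $T=P^\top P+\alpha1^\top+1\alpha^\top$ with $\alpha_i:=(\beta_i-\|x_i\|^2)/2$, and put $\bar\alpha_b:=\langle\alpha,\tilde w_b\rangle/n_b$. Then $S\tilde w_b=0$ reads
\begin{equation}\label{eq.lambda}
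0\leq\lambda_{ib}:=\frac{(B\tilde w_b)_i}{n_b}=\frac{z\tilde w_{ib}}{n_b}-\langle x_i,\tilde c_b\rangle-\alpha_i-\bar\alpha_b.
\end{equation}
We need to bound $\varepsilon_i:=\sum_b\tilde w_{ib}\lambda_{ib}=(BXX_0X)_{ii}\geq0$.

Put $Y:=X-XX_0X\succeq X-X^2\succeq0$. Then $Y1=0$, $SY=0$ and $\Tr Y=k-\|XX_0\|_{\mathrm F}^2\leq2t$. Let $e_i$ be the $i$th standard basis vector. Since $(BX)_{ii}=0$, we have $\varepsilon_i=-(BY)_{ii}$, that is,
\begin{equation}\label{eq.eps}
\varepsilon_i+zY_{ii}=(P^\top x_i+\alpha)^\top Ye_i.
\end{equation}
Summing over $i$ gives $\sum_i\varepsilon_i\leq\Tr(P^\top PY)\lessapprox tn$. Next, \eqref{eq.lambda} gives
\[
\alpha_i':=\alpha_i+\varepsilon_i=\sum_b\tilde w_{ib}\Big(\frac{z\tilde w_{ib}}{n_b}-\langle x_i,\tilde c_b\rangle-\bar\alpha_b\Big).
\]
Average this over $i$ with weights $\tilde w_{ia}/n_a$. By \eqref{eq.fourth} and \eqref{eq.tilde},
\[
\big|2\bar\alpha_a-z/n_a+\|\gamma_a\|^2\big|\lessapprox\sqrt t\,\big(1+\max_b|\bar\alpha_b|\big).
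\]
Hence $\max_b|\bar\alpha_b|\lessapprox1$, the left side is $\lessapprox\sqrt t$, and $\|\alpha'\|\lessapprox\sqrt n$.

For any vector $v$, we have $v^\top Ye_i\leq\|v\|\sqrt{2tY_{ii}}\leq zY_{ii}+t\|v\|^2/(2z)$. Substituting $\alpha=\alpha'-\varepsilon$ in \eqref{eq.eps} thus gives $\varepsilon_i+(Y\varepsilon)_i\lessapprox t(1+\|x_i\|)^2$. Multiply by $\varepsilon_i$ and sum. Since $\varepsilon^\top Y\varepsilon\geq0$, Cauchy--Schwarz and \eqref{eq.fourth} give $\|\varepsilon\|\lessapprox\sqrt n$. So $\|\alpha\|\lessapprox\sqrt n$, and the right side of \eqref{eq.eps} is $\lessapprox(1+\|x_i\|)\sqrt{tnY_{ii}}$. Therefore
\begin{equation}\label{eq.point}
\varepsilon_i+zY_{ii}\lessapprox t(1+\|x_i\|)^2\qquad\text{for every }i.
\end{equation}

Fix $i$, and write $\tilde w:=(\tilde w_{ib})_b$ and $w^*:=w^*(x_i)$. The vector $w^*$ minimizes
\[
\varphi(w):=\sum_b\Big(\frac{\zs(w_b^2-w_b)}{2n_b}+w_b\Big(\frac{\|\gamma_b\|^2}2-\langle x_i,\gamma_b\rangle\Big)\Big)
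\]
over the simplex. By \eqref{eq.lambda} and our estimates on $z$, $\tilde c_b$ and $\bar\alpha_b$, we have $\nabla\varphi(\tilde w)=(\lambda_{ib})_b+\alpha_i1+g$ with $\|g\|\lessapprox\delta^{1/6}(1+\|x_i\|)$. Strong convexity and the optimality of $w^*$ give
\[
\frac{\zs}N\|\tilde w-w^*\|^2\leq\langle\nabla\varphi(\tilde w),\tilde w-w^*\rangle\leq\varepsilon_i+\|g\|\|\tilde w-w^*\|.
\]
So $\|\tilde w-w^*\|\lessapprox\delta^{1/6}(1+\|x_i\|)$. Finally, $PXe_i=\sum_b\tilde w_{ib}\tilde c_b+PYe_i$, and \eqref{eq.point} gives $\|PYe_i\|\leq\|P\|\sqrt{2tY_{ii}}\lessapprox t(1+\|x_i\|)$. Since $1+\|x_i\|\lessapprox1+\|r_i\|$, taking $C_2$ large proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}\label{sec.lower}

The two overlapping clusters will use slightly less than two units of trace. The remote clusters must take up the rest, and they can only do so efficiently with high rank. In this section, $o(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$, uniformly in the matrices and traces under discussion.

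Let $g_1,\ldots,g_n$ be independent standard Gaussians in $\mathbb R^m$. Let $G$ be the matrix of these vectors after subtracting their mean, and let $\Pi$ be the projection onto its row space. Call an $n\times n$ matrix $Y$ \textbf{admissible} if $Y\succeq0$, $Y1=0$ and $Y_{ij}\geq-1/n$ for all $i,j$. Define its \textbf{loss} to be $\Tr((I-\Pi)Y)$. Since $GG^\top/n\to I$, every admissible $Y$ with trace at most $1$ satisfies
\begin{equation}\label{eq.gain}
\Tr(GYG^\top)=n\big(\Tr Y-\operatorname{loss}(Y)+o(1)\big).
\end{equation}

\begin{lemma}\label{lem.loss}
There are universal constants $s_0\in(0,10^{-3}]$ and $C_3$ such that, with probability tending to $1$, the following hold for all $s\in(0,s_0]$.
\begin{itemize}
\item[(i)] Some admissible $Y$ of trace $s$ has loss at most $se^{-m/(100s)}+o(1)$.
\item[(ii)] Every admissible $Y$ of trace $s$ and rank $r$ has loss at least $e^{-C_3r/s}-o(1)$.
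\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $H$ be the centered matrix of the vectors $g_i\mathbf 1\{\|g_i\|^2\leq m/(8s)\}$, and put $Y:=sH^\top H/\|H\|_{\mathrm F}^2$. The law of large numbers holds uniformly over the truncation level. For $s_0$ small, it shows that $\|H\|_{\mathrm F}^2\geq nm/2$ and that the columns of $H$ have squared norm at most $m/(4s)$. So $Y$ is admissible. Its loss is at most
\[
\frac{s\|H-G\|_{\mathrm F}^2}{\|H\|_{\mathrm F}^2}\leq\frac{2s}m\,\mathbb E\Big[\|g_1\|^2\mathbf 1\Big\{\|g_1\|^2>\frac m{8s}\Big\}\Big]+o(1).
\]
Now apply Cauchy--Schwarz, with $\mathbb E\|g_1\|^4\leq3m^2$ and $\mathbb Ee^{\|g_1\|^2/4}=2^{m/2}$.

For (ii), write $nY=U^\top U$, where $U$ has columns $u_i\in\mathbb R^r$. Decompose $U=FG+V$ with $V:=U(I-\Pi)$, so that the loss is $\frac1n\sum_i\|v_i\|^2$. We may assume this is at most $s/2$, since otherwise the claim is immediate. Then $s/3\leq\|F\|_{\mathrm F}^2\leq2$. So $F$ has a singular value $\lambda\geq\sqrt{s/(3r)}$, with a unit right singular vector $h$. Consider the two sets
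\[
E_\pm:=\big\{g:\ \pm\lambda\langle g,h\rangle\geq4,\quad\|F(g-\langle g,h\rangle h)\|\leq2\big\}.
\]
Under the Gaussian measure, the two conditions are independent, and the second has probability at least $1/2$. So each set has measure at least $4e^{-C_3r/s}$. Intersections of a halfspace with a quadric region form a class of finite VC dimension, and hence each set contains at least $(4e^{-C_3r/s}-o(1))n$ columns of $G$.

Suppose column $i$ lies in $E_+$, column $j$ lies in $E_-$, and $\|v_i\|,\|v_j\|\leq1/2$. Splitting $u_i$ and $u_j$ along $Fh$ and its orthogonal complement gives $\langle u_i,u_j\rangle\leq-3.5^2+2.5^2<-1$, contradicting admissibility. So $\|v_i\|>1/2$ throughout one of the two sets, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Divide the points into the $k-1$ groups $A_1\cup A_2,A_3,\ldots,A_k$, and let $X_1$ encode this partition. With probability tending to $1$, its cost is $O(n)$, and $D_{ij}\geq n^2/2$ between groups. Let $X$ be an optimizer of \eqref{eq.sdp}, and let $\omega$ be the sum of its entries between groups. Moving each such entry to the diagonal of its row gives $X'\in\cC$ with trace $k+\omega$, and lowers the cost by at least $\omega n^2/4$. The matrix $(X'+\omega X_1)/(1+\omega)$ has trace $k$, and it costs at most $O(\omega n)$ more than $X'$. Hence $\omega=0$, and $X$ is block diagonal.

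Let $z$ be a multiplier for $X$, so that each block minimizes $f_z$ for its own group. For $a\geq3$, the block is $11^\top/n+Y_a$ with $Y_a$ admissible, and its objective is $z\Tr Y_a-\Tr(R_aY_aR_a^\top)$ plus a constant. Here $R_a$ is distributed as $2G$. Put $t_a:=\Tr Y_a$ and $t:=\sum_{a\geq3}t_a$, so that the first block has trace $2-t$.

Apply Theorem~\ref{thm.subg}(b) to the first group, with $\eta=1/2$ and $e^{-L}=s_0/4$. Its window contains $[3n,5n]$, and throughout this interval the optimizer satisfies
\[
2-\Tr X_W=\sum_{j,b}\frac{w_{jb}(1-w_{jb})}{\nu_b}\leq\frac{s_0}4.
\]
At the penalty $3n$, the set where $1/4\leq w_1(x)\leq3/4$ is a slab of width $\asymp1/\Delta$ at distance $O(\Delta)$ from $\mu_1$. By the uniform law of large numbers, it contains a positive fraction of the points. So there $2-\Tr X_W\geq t_0$, for some $t_0>0$ depending only on $\Delta$. By monotonicity of the trace, $z\geq3n$ implies $t\geq t_0$, and $z\leq5n$ implies $t\leq s_0/4$.

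If $z>5n$, then $z>\|R_a\|^2$ forces every $Y_a=0$, contradicting $t\geq t_0$. If $z<3n$, compare $Y_3$ with the matrix of trace $s_0$ from Lemma~\ref{lem.loss}(i). By \eqref{eq.gain}, $(4.1n-z)t_3\geq(3.6n-z)s_0$. This gives $t_3\geq s_0/2$, contradicting $t\leq s_0/4$. Therefore $t_0\leq t\leq s_0/4$.

Let $r$ be the rank of $X$. Some $a\geq3$ has $t_a>0$ and $\operatorname{rank}(Y_a)/t_a\leq r/t$. On the other hand, replacing every $Y_a$ by the matrix of trace $t/(k-2)$ from Lemma~\ref{lem.loss}(i) is feasible for \eqref{eq.sdp}, and cannot lower the cost. By \eqref{eq.gain} and Lemma~\ref{lem.loss},
\[
e^{-C_3r/t}\leq te^{-(k-2)m/(100t)}+o(1).
\]
Since $t_0\leq t\leq1/2$ and $k,m$ are fixed, the right side is at most $e^{-(k-2)m/(100t)}$ with probability tending to $1$. Thus $r\geq(k-2)m/(100C_3)$.
\end{proof}

\end{document}
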